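\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm,algorithmic}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Mer}{\mathsf{Merge}}
\newcommand{\Gate}{\mathsf{Gate}}
\newcommand{\Win}{\mathsf{Win}}
\newcommand{\Lev}{\mathsf{Lev}}
\newcommand{\Half}{\mathsf{Half}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Leveraged Recursive Experts: Optimal Regret on Every Segmentation with Doubly Logarithmic Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A learning system with static regret $R(n)=Kn^{1-\alpha}$ can follow a changing environment with regret $\sum_c R(t_c)$, where the $t_c$ are the lengths of the stationary segments, if it is told when the changes occur. Recursive mixtures over a dyadic tree match this bound up to a constant factor without being told, but they keep about $\log T$ copies of the system in memory. The known construction with $O(\log\log T)$ copies loses a polynomial factor in regret. We show that this loss is avoidable. We give a randomized black-box mixture that never holds more than $O(\log\log T)$ copies and whose expected regret against an oblivious environment is $O(\sum_c R(t_c))$ on every segmentation simultaneously, with no logarithmic factor. The number of copies is optimal up to a constant factor. The construction first attains the regret bound with weights that may sum to much more than one. It then removes this leverage, using the fact that one additional copy halves the excess weight while preserving the guarantee exactly.
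\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Motivation}
A learning system that competes with the best fixed belief may fail once the environment changes. The standard remedy is to start fresh copies of the system at different times and to aggregate their beliefs \cite{hazan2009,gyorgy2012,daniely2015}. This needs no access to the internals of the system, so it applies to general learning tasks.

Its price is the number of copies that are alive at once, since each must be stored and updated in every round. When the system is large, this dominates the cost of the aggregation. Gokcesu and Gokcesu \cite{gokcesu2020} sought a mixture that is both optimal and efficient, and obtained one with logarithmically many copies. Lu and Hazan \cite{lu2022} describe the reduction of this logarithmic overhead as the main open problem of dynamic online learning. We determine how many copies a black-box mixture needs in order to match, up to a constant factor, the bound of a learner that knows all the change times.

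\subsection{Performance Targets}
Let the static regret be $R(n)=Kn^{1-\alpha}$, and let the comparator be constant on $C$ segments of lengths $t_1,\dots,t_C$. Two targets have been studied.

\subsubsection{Optimality in the Number of Changes}
The first is $O(C^\alpha T^{1-\alpha})$ regret for all $C$ at once. The Recursive Experts algorithm \cite{gokcesu2020} attains it with one copy for each level of a dyadic tree.

\subsubsection{Optimality on Every Segmentation}
The second is $O(\sum_c R(t_c))$ regret for all segmentations at once. It implies the first and can be polynomially smaller. For $\alpha=1/2$, one long segment and $\sqrt T$ segments of length one give $\sqrt T$ instead of $T^{3/4}$. Pasteris, Hicks, Mavroudis and Herbster \cite{pasteris2024} attained this target for $\alpha=1/2$. Their algorithm RESET uses the same dyadic recursion and also keeps $\log_2T+1$ copies.

\subsection{Existing Techniques}
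\subsubsection{Selection of the Copies}
Geometric families of intervals \cite{hazan2009,gyorgy2012,daniely2015,jun2017} keep at least logarithmically many copies alive. Lu and Hazan \cite{lu2022} use doubly exponential lifetimes. In online convex optimization they obtain $\widetilde O(|I|^{(1+\epsilon)/2})$ regret on every interval $I$ with $O(\epsilon^{-1}\log\log T)$ copies, and they show a barrier for their method of analysis. We use their spacing of scales in one component. Random scheduling of copies over many scales was used by Wei and Luo \cite{wei2021} for non-stationary reinforcement learning. A separate line of work studies memory as a function of the number of experts in a finite class \cite{peng2023,braverman2026}.

\subsubsection{Aggregation}
Our weight update is the Prod rule \cite{cesa2007}. Giving it a skewed prior, so that a risky option costs almost nothing, is due to Even-Dar et al.\ \cite{evendar2008}; see also \cite{sani2014}. For adversarial bandits, Zhang \cite{zhang2026} combines such priors on dyadic intervals with restarts that are paid for by accumulated improvement. Our release rule is paid for in a similar way.

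\subsection{Going From Logarithmic to Doubly Logarithmic Memory}
Our main result, Theorem \ref{thm:main}, attains the second target with $O(\log\log T)$ copies in every round. Table \ref{tab} compares it with the closest earlier results.

\begin{table}[h]
\centering
\caption{Guarantees for $\alpha=1/2$}\label{tab}
\begin{tabular}{lll}
\hline
Algorithm & Regret & Live copies\\
\hline
Recursive Experts \cite{gokcesu2020} & $O(\sqrt{CT})$ & $O(\log T)$\\
RESET \cite{pasteris2024} & $O(\sum_c\sqrt{t_c})$ & $O(\log T)$\\
Lu and Hazan \cite{lu2022} & $\widetilde O(\sum_c t_c^{(1+\epsilon)/2})$ & $O(\epsilon^{-1}\log\log T)$\\
This paper & $O(\sum_c\sqrt{t_c})$ in expectation & $O(\log\log T)$\\
\hline
\end{tabular}
\end{table}

With so few copies, most time scales can only be sampled, and sampling collects a small fraction of the available gain. We compensate by multiplying the weights of the sampled copies by a polylogarithmic factor. The result has the desired regret but cannot be played, because its weights are not a probability distribution. The central step shows that one more copy halves the excess weight \emph{without changing any constant in the guarantee}. Repeating it $O(\log\log T)$ times gives a true mixture.

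Unlike \cite{gokcesu2020,pasteris2024}, we use the values of $K$ and $\alpha$, and our schedule of copies is random, so we require an oblivious environment. The constants are large and have not been optimized.

\subsection{Organization}
\subsubsection{Preliminaries} Section \ref{sec:prelim} gives the model and the rules for combining weighted copies.
\subsubsection{Log-memory Algorithm} Section \ref{sec:win} analyzes a truncated form of the known recursive mixture.
\subsubsection{Leveraged Algorithm} Section \ref{sec:lev} reaches the target with few copies and oversized weights.
\subsubsection{Optimal Algorithm} Section \ref{sec:opt} removes the leverage and proves the main theorem.
\subsubsection{Lower Bound} Section \ref{sec:lower} shows that the number of copies has the right order.
\subsubsection{Conclusion} Section \ref{sec:conc} lists the remaining questions.

\section{Preliminaries}\label{sec:prelim}

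\subsection{Static Problem and Base Algorithm}
Losses $l_t:\mathcal X\to[0,1]$, and any auxiliary information, are fixed before play begins. The belief set $\mathcal X$ is arbitrary. A deterministic base algorithm is given. Its beliefs may be probability distributions, in which case $l_t$ is their expected loss. A copy started in round $s$ outputs $x_t^{(s)}$ in round $t\ge s$.

\begin{assumption}\label{ass}
There are known $K\ge1$ and $0<\alpha\le1/2$ such that, with $R(n)\triangleq Kn^{1-\alpha}$, for all $s\le t$ and $x\in\mathcal X$,
\[
\sum_{r=s}^t\big(l_r(x_r^{(s)})-l_r(x)\big)\le R(t-s+1).
\]
\end{assumption}

\subsection{Dynamic Problem}
A comparator $x_1^*,\dots,x_T^*$ is constant on each of the segments $I_1,\dots,I_C$, which partition $\{1,\dots,T\}$ and have lengths $t_1,\dots,t_C$. The regret of beliefs $x_t$ is $\sum_t(l_t(x_t)-l_t(x_t^*))$. Resetting the base algorithm at the start of each segment guarantees regret at most $\sum_cR(t_c)$. We fix an arbitrary comparator throughout the analysis. No algorithm depends on it.

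\begin{definition}\label{def:mix}
A \emph{$k$-copy mixture} may discard copies and start fresh ones before each round, keeping at most $k$ alive. It outputs the belief of a live copy. Every live copy is then updated, and the mixture observes the loss of each. The mixture may randomize.
\end{definition}

\subsection{Unknown Time Horizon}
The next lemma lets us assume that $T=2^N$ is known and that $N\ge2$.

\begin{lemma}\label{lem:double}
Suppose that for each such $T$ a mixture has expected regret at most $\kappa\sum_cR(t_c)$ on every prefix of the horizon. Running these mixtures on consecutive blocks of lengths $4,8,16,\dots$ gives expected regret at most $10\kappa\sum_cR(t_c)$ for every horizon.
\end{lemma}
\begin{proof}
The blocks cut $I_c$ into at most two partial blocks and some full blocks of distinct dyadic lengths. The $R$-values of these pieces sum to at most $(2+1/(1-2^{-1/2}))R(t_c)\le6R(t_c)$. Extending the last piece to the end of its block adds at most $R(4T)\le4R(T)\le4\sum_cR(t_c)$.
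\end{proof}

\subsection{The Dyadic Tree}
A \emph{node} is a dyadic subinterval of $\{1,\dots,T\}$, and its \emph{children} are its two halves. A node $w\subseteq v$ has \emph{depth} $j$ in $v$ if $|w|=2^{-j}|v|$. Writing $R(v)=R(|v|)$, we then have
\begin{equation}\label{eq:R}
R(v)\ge\sqrt{|v|},\qquad R(w)\le2^{-j/2}R(v).
\end{equation}
Let $v^t=v\cap\{1,\dots,t\}$. At time $t$, the node $v$ has \emph{begun} if $v^t\neq\emptyset$ and is \emph{finished} if $v^t=v$.

A node is \emph{pure} if it lies in one segment, and \emph{split} otherwise. The \emph{leaves} of $v$ are its maximal pure subnodes. They partition $v$.

\begin{lemma}\label{lem:mass}
$\sum_{w\text{ split}}R(w)\le\frac8\alpha\sum_cR(t_c)$.
\end{lemma}
\begin{proof}
Write $R(w)=\sum_cK|w\cap I_c||w|^{-\alpha}$. A split node that meets $I_c$ contains an endpoint of $I_c$, so there are at most two of each length. Hence $I_c$ contributes at most
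\[
2K\sum_{i\ge0}\min(2^i,t_c)2^{-\alpha i}\le2R(t_c)\Big(\frac1{1-2^{-1/2}}+\frac1{1-2^{-\alpha}}\Big)\le\Big(7+\frac4\alpha\Big)R(t_c),
\]
and $7+4/\alpha\le8/\alpha$.
\end{proof}

\subsection{Portfolios and Scores}
Fix a \emph{reference} sequence $b_t\in[0,1]$, where $b_t$ is observed after round $t$. In the final algorithm it will be the loss of one particular copy. The gain of the comparator on a set $I$ of rounds is
\[
G(I)\triangleq\sum_{t\in I}\big(b_t-l_t(x_t^*)\big).
\]

A \emph{portfolio} $z$ assigns weights $w_{i,t}\ge0$ to live copies before each round. If $x_{i,t}$ is the belief of copy $i$, the portfolio gains
\[
z_t=\sum_iw_{i,t}\big(b_t-l_t(x_{i,t})\big).
\]
Its \emph{leverage} in round $t$ is $\sum_iw_{i,t}$, which bounds $|z_t|$. Portfolios are added and scaled through their weights. A portfolio on a node has no weight outside that node, so a sum over disjoint nodes runs its terms one after another. We write $0$ for the empty portfolio. The portfolio $e^v$ puts weight one, during $v$, on a copy started in the first round of $v$.

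A portfolio is \emph{admissible at rate $\eta$} if its leverage is at most $1/(2\eta)$. Define
\[
U_\eta(a)\triangleq\frac{\ln(1+\eta a)}\eta,\qquad \eta_v\triangleq\frac1{2\sqrt{|v|}},\qquad S_v(z,t)\triangleq\sum_{r\in v^t}U_{\eta_v}(z_r).
\]
We call $S_v$ the \emph{score}. We have $1/\eta_v\le2R(v)$, and
\begin{equation}\label{eq:U}
a-\eta a^2\le U_\eta(a)\le a\qquad\text{whenever }|\eta a|\le1/2.
\end{equation}
The score is thus a lower bound on the gain. Its advantage is that a score earned on short nodes can be multiplied on a long node at no cost.

\begin{lemma}\label{lem:comb}
In a given round, let $z^i$ be admissible at rate $\eta_i$, and let $\Lambda_i\ge0$ satisfy $\sum_i\Lambda_i\eta/\eta_i\le1$. Then $z=\sum_i\Lambda_iz^i$ is admissible at rate $\eta$ in that round, and
\[
U_\eta(z_t)\ge\sum_i\Lambda_iU_{\eta_i}(z_t^i).
\]
\end{lemma}
\begin{proof}
The leverage is at most $\sum_i\Lambda_i/(2\eta_i)\le1/(2\eta)$. With $\theta_i=\Lambda_i\eta/\eta_i$, we have $1+\eta z_t=(1-\sum_i\theta_i)+\sum_i\theta_i(1+\eta_iz_t^i)$. Apply the concavity of the logarithm.
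\end{proof}

\subsection{Merging and Gating}
Let $y,z$ be portfolios on $v$ that are admissible at rate $\eta_v$, and let $0<\nu\le1/2$. Put $W_t^y=\prod_{r\in v^t}(1+\eta_vy_r)$, and define $W_t^z$ likewise. In round $t$, use the portfolio $(1-q_t)y+q_tz$, where
\[
q_t=\frac{\nu W_{t-1}^z}{(1-\nu)W_{t-1}^y+\nu W_{t-1}^z}.
\]
For $\nu=1/2$ we call the result $\Mer_v(y,z)$. For $y=0$ we call it $\Gate_{v,\nu}(z)$. Its leverage is at most the larger of the two input leverages.

\begin{lemma}\label{lem:merge}
For every $t$,
\begin{align}
S_v(\Mer_v(y,z),t)&\ge\max\{S_v(y,t),S_v(z,t)\}-1.4R(v),\label{eq:merge}\\
S_v(\Gate_{v,\nu}(z),t)&\ge\big(S_v(z,t)-2\ln(1/\nu)R(v)\big)^+-4\nu R(v),\label{eq:gate}\\
S_v(e^v,t)&\ge G(v^t)-1.5R(v)\qquad\text{if $v$ is pure}.\label{eq:own}
\end{align}
\end{lemma}
\begin{proof}
The product of the factors $1+\eta_v((1-q_r)y_r+q_rz_r)$ over $r\in v^t$ telescopes to $(1-\nu)W_t^y+\nu W_t^z$. Keep either term and take logarithms. Using $1/\eta_v\le2R(v)$, $2\ln2<1.4$ and $-\ln(1-\nu)\le2\nu$, we get \eqref{eq:merge} and \eqref{eq:gate}. Inequality \eqref{eq:own} follows from Assumption \ref{ass}, \eqref{eq:U} and $\eta_v|v|\le R(v)/2$.
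\end{proof}

\section{A Log-memory Optimal Algorithm}\label{sec:win}

\subsection{Recursive Merging in a Window of Scales}
Our building block is the recursion of \cite{gokcesu2020,pasteris2024}, stopped at depth $d$ and given the option of holding nothing. If $d=0$ or $|v|=1$, let $\Win(v,d)=\Mer_v(0,e^v)$. Otherwise, with $v_0,v_1$ the children of $v$, let
\[
\Win(v,d)=\Mer_v\big(\Win(v,0),\ \Win(v_0,d-1)+\Win(v_1,d-1)\big).
\]
This \emph{window} has leverage at most one and holds at most $d+1$ copies.

\subsection{Performance Analysis}
Let $\mathcal L(v,d)$ be the set of leaves of $v$ of depth at most $d$. Let $\sigma_t(v,d)$ be the sum of $R(w)$ over the split nodes $w\subseteq v$ of depth less than $d$ that have begun at time $t$.

\begin{lemma}\label{lem:win}
For every $t$,
\[
S_v(\Win(v,d),t)\ge\sum_{w\in\mathcal L(v,d)}G(w^t)^+-5R(v)-4\sigma_t(v,d).
\]
\end{lemma}
\begin{proof}
We may assume that $v$ has begun. If $v$ is pure, \eqref{eq:merge} and \eqref{eq:own} give a score of at least $G(v^t)^+-4.3R(v)$. If $v$ is split and $d=0$, the sum is empty and the score is at least $-1.4R(v)$.

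Let $v$ be split and $d\ge1$. By \eqref{eq:merge} and Lemma \ref{lem:comb}, the score is at least the sum of the scores of the two child windows minus $1.4R(v)$. Apply induction to the children. The remaining charge is at most $(5\sqrt2+1.4)R(v)\le5R(v)+4R(v)$, and the last term is the contribution of $v$ to $4\sigma_t(v,d)$.
\end{proof}

With $d=N$, Lemmas \ref{lem:mass} and \ref{lem:win} recover the known guarantee with $\log_2T+1$ copies. From now on, all windows have depth $O(\log\log T)$.

\section{A Loglog-memory Leveraged Algorithm}\label{sec:lev}
We now build, for every node $f$, a portfolio $\Lev(f)$ that has few copies and polylogarithmic leverage. Its parameters are
\[
h=\lceil16\log_2N\rceil,\qquad p=N^{-4},\qquad\Lambda=2/p,\qquad\nu=2^{-2h}.
\]
An offset $o\in\{0,\dots,h-1\}$ is drawn uniformly before round one and is shared by all runs. A node $w$ is a \emph{border node} if $\log_2|w|\equiv o\pmod h$. We condition on $o$ until the proof of Theorem \ref{thm:main}.

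Let $D=\log_2|f|$. If $D\le3h$, we set $\Lev(f)=\Win(f,D)$. In the rest of the construction $D>3h$, which implies
\begin{equation}\label{eq:num}
N>48,\qquad 2^{h/2}\ge N^8\ge4(\Lambda+1).
\end{equation}
Depths are measured in $f$ unless stated otherwise. Let $d_0$ be the depth in $[2h,3h)$ whose nodes are border nodes. The window $\Win(f,d_0)$ handles the depths up to $d_0$. Two mechanisms handle the rest.

\subsection{Scouts for Large Gains}
A \emph{scout} on a node $w$ is the portfolio $\Gate_{w,1/T}(e^w)$. Define $d_g=\min\{D,\lfloor3d_{g-1}/2\rfloor\}$ for $g=1,\dots,m$, where $m=O(\log N)$ is the first index with $d_m=D$. For each $g$ and each node $Q$ of depth $d_{g-1}$, we run two sequences of scouts in $Q$.
\begin{itemize}
\item The \emph{regular} scouts cover all subnodes of $Q$ of depth $d_g$.
\item The \emph{random} scouts cover all subnodes of $Q$ of depth $j_Q$, where $j_Q$ is drawn independently and uniformly from $\{d_{g-1}+1,\dots,d_g\}$.
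\end{itemize}
There are $2m$ live scouts in each round.

\subsection{Sampled Windows for Small Gains}
The gate of a scout costs about $NR(w)$, which is too much for a leaf whose gain is a constant multiple of $R(w)$. Such leaves must share their gates.

Call a border node of depth at least $d_0$ a \emph{post}. Each post $u$ is marked independently with probability $p$, with indicator $\xi_u$. It is \emph{active}, with indicator $\chi_u$, if it is marked and no post strictly containing it is marked. From the bottom up, define
\begin{equation}\label{eq:post}
A^u=\Gate_{u,\nu}\big(\Win(u,h)\big),\qquad B^u=\Gate_{u,\nu}\Big(\sum_{u'}\pi^{u'}\Big),\qquad\pi^u=\Lambda\chi_uA^u+B^u,
\end{equation}
where $u'$ ranges over the posts $h$ levels below $u$, if there are any. Since $(\Lambda+1)2^{-h/2}\le1$, Lemma \ref{lem:comb} shows inductively that the input of each gate is admissible.

Active posts are disjoint, so at most one of these windows runs at a time, and $\pi^u$ has leverage at most $\Lambda$. The gates $B^u$ need only scalars. Alg.~\ref{alg:lev} collects the parts.

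\begin{algorithm}[h]
\caption{The Leveraged Portfolio $\Lev(f)$}\label{alg:lev}
\begin{algorithmic}[1]
\IF{$D\le3h$}
\STATE Output $\Win(f,D)$
\ELSE
\STATE Run $\Win(f,d_0)$
\STATE Run the regular and random scouts for $g=1,\dots,m$
\STATE Mark each post when it begins, and maintain \eqref{eq:post}
\STATE Output $\Win(f,d_0)+\Lambda\cdot(\text{sum of the scouts})+\sum_{u\text{ of depth }d_0}\pi^u$
\ENDIF
\end{algorithmic}
\end{algorithm}

\subsection{Performance Analysis}
Let $\omega(w)=hR(w)$ for border nodes and $\omega(w)=R(w)$ for all other nodes. Define
\[
\mu_t(v)\triangleq\sum_{w\subseteq v\text{ split, begun at }t}\omega(w),\qquad\mu(v)\triangleq\mu_T(v).
\]
Until Theorem \ref{thm:lev} we assume $D>3h$, and we put $\eps=4N2^{-h/2}R(f)$. A leaf $w$ of $f$ is \emph{deep} if its depth exceeds $d_0$. A deep leaf is \emph{large} if $G(w)>4NR(w)$, and \emph{small} otherwise. None of these notions depends on the random choices of Alg.~\ref{alg:lev}.

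\subsubsection{Sampling Error}
\begin{lemma}\label{lem:samp}
Let $a_i\in[0,\eps]$ be fixed, and let $\zeta_i$ be independent indicators with $\Pr(\zeta_i=1)\ge q$. Then
\[
\E\max_{n\ge0}\sum_{i\le n}a_i(1-2\zeta_i/q)\le2\eps/q.
\]
\end{lemma}
\begin{proof}
Let $\theta=q/(2\eps)$. Since $1-e^{-y}\ge y/2$ on $[0,1]$, we have $\E e^{\theta a_i(1-2\zeta_i/q)}\le e^{\theta a_i}(1-\theta a_i)\le1$. By the maximal inequality for nonnegative supermartingales, the maximum exceeds $y$ with probability at most $e^{-\theta y}$. Integrate over $y\ge0$.
\end{proof}

\subsubsection{Score of the Scouts}
Let $\Sigma_1(t)$ be $\Lambda$ times the sum of the scores of all scouts at time $t$, each taken on its own node. Let $G_1(t)$ be the sum of $G(w^t)$ over the deep leaves $w$ that are either finished and large, or begun and unfinished.

\begin{lemma}\label{lem:scout}
There is a random variable $Z_1\ge0$ with $\E Z_1\le2N^2\eps$ such that, for all $t\in f$,
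\[
\Sigma_1(t)\ge G_1(t)-N\eps-R(f)-Z_1.
\]
If $f$ is pure, then $Z_1=0$.
\end{lemma}
\begin{proof}
Define the \emph{credit} of a scout on $w$ as its score plus $4R(w)/T$. There are at most $2mT$ scouts, each with $R(w)\le2^{-h}R(f)$. Replacing scores by credits therefore increases $\Sigma_1(t)$ by at most $8m\Lambda2^{-h}R(f)\le R(f)$. By \eqref{eq:gate}, credits are nonnegative. By \eqref{eq:gate} and \eqref{eq:own}, a scout on a pure node $w$ has credit at least $G(w^t)-2NR(w)$.

Fix $Q$ of depth $d_{g-1}$. Let $a_Q(t)$ be the part of $G_1(t)$ that comes from leaves inside $Q$ with depth in $(d_{g-1},d_g]$. The regular scouts tile these leaves. Their charges $2NR(w)$, summed over all of $Q$, are at most
\[
2^{d_g-d_{g-1}}\cdot2N2^{-d_g/2}R(f)\le2N2^{-d_{g-1}/4}R(f)\le\eps.
\]
Hence the regular scouts of $Q$ have total credit at least $(a_Q(t)-\eps)^+$.

Once $Q$ is finished, $a_Q(t)$ is a fixed number $a_Q\ge0$, made up of gains of large leaves. Fix a depth in $(d_{g-1},d_g]$ that carries at least $a_Q/N$ of it, and let $\zeta_Q$ indicate that $j_Q$ is this depth. Then $\Pr(\zeta_Q=1)\ge1/N$. A scout on a large leaf earns at least half the gain of that leaf, so the random scouts of $Q$ have total credit at least $\zeta_Qa_Q/(2N)$. Put $\bar a_Q=\min\{a_Q,\eps\}$. As $\Lambda\ge4N^2$, the total credit of a finished $Q$, multiplied by $\Lambda$, is at least
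\[
(a_Q-\eps)^++2N\zeta_Q\bar a_Q=a_Q-\bar a_Q(1-2N\zeta_Q).
\]

For each $g$, at most one $Q$ is begun and unfinished, and it contributes at least $a_Q(t)-\eps$. For each $g$, take the largest partial sum of $\bar a_Q(1-2N\zeta_Q)$ in time order, including the empty sum. Let $Z_1$ be the sum of these $m\le N$ maxima. Summing over all $Q$ proves the inequality, and Lemma \ref{lem:samp} bounds $\E Z_1$. A pure $f$ has no deep leaves, so then $Z_1=0$.
\end{proof}

\subsubsection{Score of the Sampled Windows}
For a post $u$, put
\[
Y_u(t)=\Lambda\chi_uS_u(A^u,t)+S_u(B^u,t).
\]
Let $\Sigma_2(t)$ be the sum of $Y_u(t)$ over the posts of depth $d_0$. Let $G_2(t)$ be the total gain of the finished small leaves. Let $\rho_t$ be the sum of $R(u)$ over the begun split posts, and let $\sigma_t'$ be the sum of $R(w)$ over the begun split nodes of depth at least $d_0$.

\begin{lemma}\label{lem:post}
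There is a random variable $Z_2\ge0$ with $\E Z_2\le2N^5\eps+12N^{-2}\mu(f)$ such that, for all $t\in f$,
\[
\Sigma_2(t)\ge G_2(t)-7h\rho_t-4\sigma_t'-N\eps-R(f)-Z_2.
\]
If $f$ is pure, then $Z_2=0$.
\end{lemma}
\begin{proof}
Every deep leaf belongs to $\mathcal L(u,h)$ for exactly one split post $u$. For a split post, define
\[
s_u=\sum_{w\in\mathcal L(u,h)\text{ small}}G(w)^+,\qquad a_u=\big(s_u-(3h+5)R(u)-4\sigma_T(u,h)\big)^+.
\]
For $w\in\mathcal L(u,h)$, \eqref{eq:R} gives $R(w)\le2^{h/2}R(u)|w|/|u|$. Also, every deep leaf is a child of a split node. These two facts give
\begin{equation}\label{eq:au}
a_u\le s_u\le4N2^{h/2}R(u)\le\eps,\qquad\sum_ua_u\le4N\sqrt2\,\mu(f)\le6N\mu(f).
\end{equation}

We first pass the scores up through the gates. By \eqref{eq:gate} and \eqref{eq:num}, every post satisfies
\begin{equation}\label{eq:harm}
Y_u(t)\ge-4(\Lambda+1)\nu R(u)\ge-2^{-3h/2}R(u).
\end{equation}
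Note that $2\ln(1/\nu)\le3h$. By Lemma \ref{lem:win} and \eqref{eq:gate}, a finished split post has $S_u(A^u,t)\ge a_u-4\nu R(u)$. By Lemma \ref{lem:comb} and \eqref{eq:gate},
\[
S_u(B^u,t)\ge\sum_{u'}Y_{u'}(t)-3hR(u)-4\nu R(u).
\]
By \eqref{eq:harm}, the pure posts $u'$ contribute at least $-2^{-h}R(u)$ to this sum. Posts that have not begun contribute zero. So every begun split post satisfies
\[
Y_u(t)\ge\Lambda\chi_ua_u\mathbf 1\{u\text{ finished}\}+\sum_{u'\text{ split, begun}}Y_{u'}(t)-(3h+1)R(u).
\]
Since $d_0<3h$, the pure posts of depth $d_0$ contribute at least $-R(f)$ to $\Sigma_2(t)$, again by \eqref{eq:harm}. Unrolling the recursion gives
\begin{equation}\label{eq:unroll}
\Sigma_2(t)\ge\Lambda\sum_{u\text{ split, finished}}\chi_ua_u-(3h+1)\rho_t-R(f).
\end{equation}

Next we account for the sampling. Write
\[
\Lambda\chi_ua_u=a_u-a_u(1-\Lambda\xi_u)-\Lambda a_u(\xi_u-\chi_u).
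\]
At each depth, take the largest partial sum of $a_u(1-\Lambda\xi_u)$ over the split posts in time order, including the empty sum. Let $Z_2$ be the sum of these maxima plus $\Lambda\sum_{u\text{ split}}a_u(\xi_u-\chi_u)$. By Lemma \ref{lem:samp}, the maxima have total expectation at most $2N\eps/p=2N^5\eps$. A post is marked but inactive with probability at most $Np^2$. By \eqref{eq:au}, the last term of $Z_2$ therefore has expectation at most $12N^2p\,\mu(f)=12N^{-2}\mu(f)$.

The first term on the right of \eqref{eq:unroll} is now at least
\[
\sum_{u\text{ split, finished}}s_u-(3h+5)\rho_t-4\sigma_t'-Z_2.
\]
At most $N$ posts are begun and unfinished, so this sum of $s_u$ is at least $G_2(t)-N\eps$. Finally, $6h+6\le7h$. A pure $f$ has no split posts, so then $Z_2=0$.
\end{proof}

\subsubsection{Total Score of the Leveraged Portfolio}
\begin{theorem}\label{thm:lev}
For every node $f$ and every fixed reference, $\Lev(f)$ holds $O(\log N)$ copies, has leverage at most $8N^5$, and is admissible at rate $\eta_f$. There is a random variable $Z_f\ge0$ with $\E Z_f\le\mu(f)/N$ such that, simultaneously for all $t\in f$,
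\[
G(f^t)-S_f(\Lev(f),t)\le9R(f)+11\mu_t(f)+Z_f.
\]
\end{theorem}
\begin{proof}
For $D\le3h$, this is Lemma \ref{lem:win} with $Z_f=0$. Otherwise there are at most $4h+1+2m$ copies, and the leverage is at most $1+\Lambda+2m\Lambda\le8N^5$.

In each round, apply Lemma \ref{lem:comb} with $\eta=\eta_f$. Use rate $2\eta_f$ for the top window. For each live scout, and for $A^u$ and $B^u$ at the current post of depth $d_0$, use the rate of its own node. The hypothesis holds because $\frac12+(2m\Lambda+\Lambda+1)2^{-h}\le1$. By \eqref{eq:U}, doubling the rate lowers the score of the top window by at most $2\eta_f|f|\le R(f)$. We obtain admissibility and
\[
S_f(\Lev(f),t)\ge S_f(\Win(f,d_0),t)-R(f)+\Sigma_1(t)+\Sigma_2(t).
\]
On the other hand,
\[
G(f^t)=\sum_{w\in\mathcal L(f,d_0)}G(w^t)+G_1(t)+G_2(t).
\]
By Lemmas \ref{lem:win}, \ref{lem:scout} and \ref{lem:post}, the difference is at most
\[
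8R(f)+2N\eps+4\big(\sigma_t(f,d_0)+\sigma_t'\big)+7h\rho_t+Z_1+Z_2.
\]
Here $2N\eps\le R(f)$, and both $\sigma_t(f,d_0)+\sigma_t'$ and $h\rho_t$ are at most $\mu_t(f)$. Set $Z_f=Z_1+Z_2$, which is zero for pure $f$. For split $f$ we have $\eps\le4N^{-7}R(f)\le4N^{-7}\mu(f)$, and so $\E Z_f\le28N^{-2}\mu(f)\le\mu(f)/N$.
\end{proof}

Alg.~\ref{alg:lev} therefore has the desired guarantee and the desired memory. It remains to make its weights a probability distribution.

\section{A Loglog-memory Optimal Algorithm}\label{sec:opt}

\subsection{Halving the Leverage with One Copy}
Averaging a leveraged portfolio with a single fresh copy halves its excess leverage. It also forfeits half of its lead over that copy. We limit the forfeit by stopping when the lead reaches a constant multiple of $R(v)$. If $v$ is split, the comparator pays for the half that was forfeited. If $v$ is pure, the half that was earned pays for starting again. In both cases the copy can be discarded and its place reused on shorter nodes.

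Set $\Half_0(v)=\Lev(v)$. Alg.~\ref{alg:half} defines $\Half_i(v)$ for $i\ge1$. Every run of $\Lev$ uses fresh randomness.

\begin{algorithm}[h]
\caption{Leverage Halving $\Half_i(v)$}\label{alg:half}
\begin{algorithmic}[1]
\STATE Start the copy $e^v$; if $|v|=1$, output $e^v$ and stop
\STATE Run $y=\Half_{i-1}(v_0)+\Half_{i-1}(v_1)$ on the children of $v$
\FOR{$t\in v$}
\STATE Output $z=\Mer_v\big(e^v,(e^v+y)/2\big)$ and observe the round
\IF{$S_v(y,t)-S_v(e^v,t)\ge32R(v)$}
\STATE \emph{Release:} discard $e^v$ and all copies of $y$, and leave the loop
\ENDIF
\ENDFOR
\STATE Run $\Half_i$ in turn on the maximal nodes contained in the remaining rounds of $v$\label{line:rest}
\end{algorithmic}
\end{algorithm}

\subsection{The Leveraged Recursive Experts}
After $i_*=\lceil\log_2(8N^5)\rceil$ steps, the leverage is at most two. We take one more step, in which the fresh copy is itself the reference. Weight on that copy has zero gain, so it can be adjusted freely to make the weights sum to one. Our mixture is Alg.~\ref{alg:top} run on $\{1,\dots,T\}$.

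\begin{algorithm}[h]
\caption{Leveraged Recursive Experts on a Node $v$}\label{alg:top}
\begin{algorithmic}[1]
\STATE Start the copy $e^v$; if $|v|=1$, output its belief and stop
\STATE With the losses of this copy as the reference, run $y=\Half_{i_*}(v_0)+\Half_{i_*}(v_1)$
\FOR{$t\in v$}
\STATE Use the weights of $\Mer_v(0,y/2)$ as probabilities, and give the remaining probability to $e^v$
\STATE Draw a copy, output its belief, and observe the round
\IF{$S_v(y,t)\ge32R(v)$}
\STATE \emph{Release:} discard all copies, and leave the loop
\ENDIF
\ENDFOR
\STATE Run Alg.~\ref{alg:top} in turn on the maximal nodes contained in the remaining rounds of $v$
\end{algorithmic}
\end{algorithm}

\subsection{Performance Analysis}
In each inequality below, $Z$ is the sum of the variables $Z_f$ over the runs of $\Lev$ started in the rounds under consideration. Each $Z_f$ is defined from the full run on $f$, even if that run is interrupted. Theorem \ref{thm:lev} applies to interrupted runs because it holds for all prefixes at once.

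\subsubsection{Invariance Under Halving}
\begin{lemma}\label{lem:half}
For every $i\ge0$, $\Half_i(v)$ holds at most $i+O(\log N)$ copies, has leverage at most $1+2^{-i}\cdot8N^5$, and is admissible at rate $\eta_v$. For all $t\in v$,
\begin{equation}\label{eq:inv}
G(v^t)-S_v(\Half_i(v),t)\le9R(v)+45\mu_t(v)+Z.
\end{equation}
\end{lemma}
\begin{proof}
We use induction on $i$ and, for fixed $i$, on $|v|$. Theorem \ref{thm:lev} covers $i=0$, and \eqref{eq:own} covers $|v|=1$. During the loop there is one copy besides those of $y$, and a leverage bound $L\ge1$ for $y$ becomes $(1+L)/2$ for $z$. After the loop, only a run of $\Half_i$ on a shorter node is alive. Convex combinations of admissible portfolios are admissible. It remains to prove \eqref{eq:inv}.

Let $\tau$ be the last round of the loop. For $t\le\tau$, write
\[
S^e(t)=S_v(e^v,t),\qquad S^y(t)=S_v(y,t),\qquad\Delta(t)=G(v^t)-S_v(z,t).
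\]
We claim that
\begin{align}
\Delta(t)&\le9R(v)+45\mu_t(v)+Z&&\text{for all }t\in v^\tau,\label{eq:before}\\
\Delta(\tau)&\le-13R(v)+45\mu_\tau(v)+Z&&\text{if a release occurs}.\label{eq:at}
\end{align}
By \eqref{eq:merge} and Lemma \ref{lem:comb},
\begin{equation}\label{eq:avg}
S_v(z,t)\ge\max\Big\{S^e(t),\frac{S^e(t)+S^y(t)}2\Big\}-1.4R(v).
\end{equation}

\emph{Pure $v$.} By \eqref{eq:own} and \eqref{eq:avg}, $\Delta(t)\le2.9R(v)$. At a release, the second entry of the maximum exceeds the first by at least $16R(v)$, so $\Delta(\tau)\le-13.1R(v)$. Both claims follow.

\emph{Split $v$.} By admissibility, $S^y-S^e$ grows by at most $(\ln3)/\eta_v\le3R(v)$ in one round. Hence $S^y(t)-S^e(t)\le35R(v)$ for $t\le\tau$, and \eqref{eq:avg} gives
\[
S_v(z,t)\ge S^y(t)-18.9R(v).
\]
By Lemma \ref{lem:comb} and the induction hypothesis for the children,
\[
S^y(t)\ge G(v^t)-9\sqrt2R(v)-45\big(\mu_t(v)-\omega(v)\big)-Z.
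\]
Since $\omega(v)\ge R(v)$ and $18.9+9\sqrt2-45<-13$, we get $\Delta(t)\le-13R(v)+45\mu_t(v)+Z$. Both claims follow again.

\emph{After a release.} Let $t>\tau$. The nodes $w$ in line \ref{line:rest} have distinct lengths, each at most $|v|/2$. By \eqref{eq:R},
\begin{equation}\label{eq:rest}
9\sum_wR(w)\le\frac{9R(v)}{\sqrt2-1}\le22R(v).
\end{equation}
Their subnodes begin after $\tau$, so
\begin{equation}\label{eq:restmass}
\mu_\tau(v)+\sum_w\mu_t(w)\le\mu_t(v).
\end{equation}
By Lemma \ref{lem:comb}, scoring the rounds of $w$ at rate $\eta_v$ instead of $\eta_w$ does not lower the score. Add \eqref{eq:at} to the induction hypothesis for each begun $w$. Each run of $\Lev$ is counted once, so \eqref{eq:rest} and \eqref{eq:restmass} give \eqref{eq:inv}.
\end{proof}

\subsubsection{Total Regret of the Leveraged Recursive Experts}
\begin{theorem}\label{thm:main}
Under Assumption \ref{ass}, Alg.~\ref{alg:top} is an $O(\log\log T)$-copy mixture, with an absolute implied constant. For every loss sequence fixed in advance, every segmentation and every comparator that is constant on its segments,
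\[
\E\sum_{r=1}^t\big(l_r(x_r)-l_r(x_r^*)\big)\le\frac{750}\alpha\sum_{c=1}^CR(t_c)\qquad\text{for all }t\le T.
\]
Apart from the copies, it stores $O(\log T)$ real numbers and makes $O(\log T)$ scalar operations per round.
\end{theorem}
\begin{proof}
By Lemma \ref{lem:half}, $y/2$ has leverage at most one, so the probabilities are valid. The number of copies is at most $1+i_*+O(\log N)=O(\log\log T)$. Only the merges, gates and recursive calls on nodes containing the current round need to be kept. There are $O(N)$ of them, each with $O(1)$ scalars.

Let $\bar l_t$ be the loss of the mixture, averaged over the final draw of round $t$ only. These draws do not affect its state. We show by induction on $|v|$ that a run on $v$ satisfies
\begin{equation}\label{eq:top}
\sum_{r\in v^t}\big(\bar l_r-l_r(x_r^*)\big)\le9R(v)+45\mu_t(v)+Z\qquad(t\in v).
\end{equation}
This is clear for $|v|=1$. Otherwise, $e^v$ has zero gain relative to itself. The loop of Alg.~\ref{alg:top} therefore has the same gains $z_t$ and the same release time as the loop of $\Half_{i_*+1}(v)$ with this reference. During the loop $\bar l_t=b_t-z_t$, so by \eqref{eq:U} the left side of \eqref{eq:top} is at most $\Delta(t)$. Thus \eqref{eq:before} proves \eqref{eq:top} up to the end of the loop. After a release, add \eqref{eq:at} to the induction hypothesis for the remaining nodes, and use \eqref{eq:rest} and \eqref{eq:restmass}. The reference changes on those nodes, but the left side of \eqref{eq:top} does not involve it.

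Now take $v=\{1,\dots,T\}$. A run of $\Lev(f)$ starts in the first round of $f$, and at most one run of $\Lev$ is alive in any round. So each $f$ is used at most once. Given the history at its start, its reference is a fixed sequence, namely the losses that the current reference copy would incur if it were never discarded. Theorem \ref{thm:lev} therefore applies conditionally on that history. A split node is contained in at most $N$ nodes, and hence
\[
\E[Z\mid o]\le\sum_f\frac{\mu(f)}N\le\mu(v).
\]
Each node is a border node with probability $1/h$, so $\E\,\omega(w)\le2R(w)$. By \eqref{eq:top} and Lemma \ref{lem:mass}, the expected regret is at most
\[
9R(T)+92\sum_{w\text{ split}}R(w)\le\Big(9+\frac{736}\alpha\Big)\sum_cR(t_c)\le\frac{750}\alpha\sum_cR(t_c).\qedhere
\]
\end{proof}

\begin{corollary}
There is a mixture that knows neither the horizon nor the segmentation, holds $O(\log\log t)$ copies in round $t$, and has at every horizon $T$ an expected regret of
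\[
O\Big(\frac K\alpha\sum_ct_c^{1-\alpha}\Big)\le O\Big(\frac K\alpha C^\alpha T^{1-\alpha}\Big).
\]
\end{corollary}
\begin{proof}
Combine Theorem \ref{thm:main} with Lemma \ref{lem:double} and the concavity of $R$.
\end{proof}

For a base algorithm with $M$ words of state, the memory needed for optimality on every segmentation thus falls from $O(M\log T)$ to $O(M\log\log T+\log T)$.

\section{A Loglog Lower Bound on the Memory}\label{sec:lower}
We show that the order of the number of copies cannot be improved, even for a single change and even if logarithmic factors in the regret are allowed.

\subsection{The Hard Problem}
Let $\mathcal X=[0,1]$ and $l_t(x)=\frac12-\gamma_tx$, where $|\gamma_t|\le\frac12$. In its $n$th round, a copy outputs the projection onto $[0,1]$ of $n^{\alpha-1}\Gamma-1$, where $\Gamma$ is the sum of the $\gamma_t$ it has seen. This is follow-the-regularized-leader with regularizer $\lambda_n\psi$, where $\lambda_n=n^{1-\alpha}$ and $\psi(x)=x+x^2/2$.

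For nonnegative $1$-strongly convex $\psi$ and nondecreasing $\lambda_n$, the regret of that method against $x$ after $n$ rounds is at most $\lambda_n\psi(x)+\sum_{r\le n}\gamma_r^2/(2\lambda_r)$ \cite[Ch.~7]{orabona2019}. So Assumption \ref{ass} holds with $K=2$.

\subsection{Performance Analysis}
Consider a mixture whose expected regret on this problem is at most $\kappa T^{1-\alpha}$ against every comparator with $C\le2$, where $\kappa\ge1$. Its \emph{null run} is its run on $\gamma_t\equiv-\frac12$, in which every copy outputs $0$. For an interval $J$ and an integer $n\ge1$, say that the null run \emph{covers} $(J,n)$ if some copy, started no earlier than round $\min J-|J|$, is alive in $n$ consecutive rounds of $J$.

\begin{lemma}\label{lem:cover}
The null run fails to cover $(J,n)$ with probability at most $2\kappa T^{1-\alpha}n^\alpha/|J|$.
\end{lemma}
\begin{proof}
Put $\delta=n^{-\alpha}/2$. Let $\gamma_t$ be $-\frac12$ before $J$, $\delta$ on $J$, and $0$ after $J$. Suppose that a copy has seen $a$ rounds before $J$ and $a'$ rounds in $J$, and now outputs a nonzero belief. Then $\delta a'-a/2>(a')^{1-\alpha}$, which implies $a'>n$ and $a<|J|$.

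Couple this run with the null run by using the same randomness. The observations agree until some live copy outputs a nonzero belief. So if the null run does not cover $(J,n)$, the mixture outputs $0$ throughout $J$.

The comparator that changes from $0$ to $1$ at the start of $J$ has the least loss in every round. The regret against it is always nonnegative, and it equals $\delta|J|$ when $(J,n)$ is not covered. The claim follows from the bound on the expected regret.
\end{proof}

\begin{theorem}\label{thm:lower}
If such a mixture holds at most $k$ copies, then $\kappa\ge T^{(\alpha/4)^{k+1}}/32$. In particular, for fixed $\alpha$, a factor $\kappa\le(\log T)^{O(1)}$ requires $k=\Omega(\log\log T)$.
\end{theorem}
\begin{proof}
Let $j_0=0$ and $j_{i+1}=\lceil(3j_i+\log_2(16\kappa))/\alpha\rceil$. By induction, $i\le j_i\le(4/\alpha)^i\log_2(32\kappa)$. It suffices to show that $j_{k+1}>N$. Suppose not, and put $n_i=2^{-j_i}T$ for $i\le k+1$.

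For $i\le k$, Lemma \ref{lem:cover} bounds the probability that $(J,4n_{i+1})$ is not covered for some node $J$ of length $n_i$ by
\[
2^{j_i}\cdot\frac{2\kappa T^{1-\alpha}(4n_{i+1})^\alpha}{n_i}\le4\kappa\,2^{2j_i-\alpha j_{i+1}}\le\frac{2^{-i}}4.
\]
These bounds sum to less than one, so some realization of the null run covers all of these pairs.

In that realization, start from $J_0=\{1,\dots,T\}$. Given a node $J_i$ of length $n_i$, choose a copy that covers $(J_i,4n_{i+1})$. Its $4n_{i+1}$ consecutive live rounds in $J_i$ contain three consecutive nodes of length $n_{i+1}$. Let $J_{i+1}$ be the last of them. The copy is alive throughout $J_{i+1}$ and was started before round $\min J_{i+1}-n_{i+1}$, so the next chosen copy starts strictly later. Hence $k+1$ distinct copies are alive during $J_{k+1}$, which is a contradiction.
\end{proof}

This bound concerns the mixtures of Definition \ref{def:mix}. It does not restrict algorithms that exploit the structure of a particular learning problem.

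\section{Conclusion}\label{sec:conc}
For a black-box mixture in an oblivious environment, $\Theta(\log\log T)$ live copies are necessary and sufficient to match, up to a constant factor and on every segmentation, the regret bound of a learner that knows the change times. We reached this in three steps: a truncated recursive mixture, a leveraged portfolio that samples the remaining time scales, and a procedure that halves the excess leverage with one copy while preserving the guarantee. It remains to determine whether the same memory suffices when $K$ and $\alpha$ are unknown, and how far the constants can be reduced.

\begin{thebibliography}{99}

\bibitem{hazan2009}
E.~Hazan and C.~Seshadhri, ``Efficient learning algorithms for changing environments,'' in \emph{Proc. ICML}, 2009.

\bibitem{gyorgy2012}
A.~Gy\"orgy, T.~Linder, and G.~Lugosi, ``Efficient tracking of large classes of experts,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~11, 2012.

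\bibitem{daniely2015}
A.~Daniely, A.~Gonen, and S.~Shalev-Shwartz, ``Strongly adaptive online learning,'' in \emph{Proc. ICML}, 2015.

\bibitem{gokcesu2020}
K.~Gokcesu and H.~Gokcesu, ``Recursive experts: An efficient optimal mixture of learning systems in dynamic environments,'' arXiv preprint, Sep. 2020.

\bibitem{lu2022}
Z.~Lu and E.~Hazan, ``On the computational efficiency of adaptive and dynamic regret minimization,'' arXiv:2207.00646, 2022.

\bibitem{pasteris2024}
S.~Pasteris, C.~Hicks, V.~Mavroudis, and M.~Herbster, ``Online convex optimisation: The optimal switching regret for all segmentations simultaneously,'' arXiv:2405.20824, 2024.

\bibitem{jun2017}
K.-S. Jun, F.~Orabona, S.~Wright, and R.~Willett, ``Improved strongly adaptive online learning using coin betting,'' in \emph{Proc. AISTATS}, 2017.

\bibitem{wei2021}
C.-Y. Wei and H.~Luo, ``Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach,'' in \emph{Proc. COLT}, 2021.

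\bibitem{peng2023}
B.~Peng and A.~Rubinstein, ``Near optimal memory-regret tradeoff for online learning,'' arXiv:2303.01673, 2023.

\bibitem{braverman2026}
V.~Braverman, S.~Garg, C.~Wang, D.~P. Woodruff, and S.~Zhou, ``Online learning with limited information in the sliding window model,'' arXiv:2601.03533, 2026.

\bibitem{cesa2007}
N.~Cesa-Bianchi, Y.~Mansour, and G.~Stoltz, ``Improved second-order bounds for prediction with expert advice,'' \emph{Machine Learning}, vol.~66, 2007.

\bibitem{evendar2008}
E.~Even-Dar, M.~Kearns, Y.~Mansour, and J.~Wortman, ``Regret to the best vs.\ regret to the average,'' \emph{Machine Learning}, vol.~72, 2008.

\bibitem{sani2014}
A.~Sani, G.~Neu, and A.~Lazaric, ``Exploiting easy data in online optimization,'' in \emph{Proc. NeurIPS}, 2014.

\bibitem{zhang2026}
M.~Zhang, ``Toward optimal switching regret for multi-armed bandits with oblivious adversary,'' arXiv:2609.13547, 2026.

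\bibitem{orabona2019}
F.~Orabona, ``A modern introduction to online learning,'' arXiv:1912.13213, 2019.

\end{thebibliography}

\end{document}
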